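# Delays induce an Onsager transition in the hopping of bumps in layered networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a ring of $N$ noisy layers remembers a binary cue when neighboring layers are coupled with a feedforward delay $\tau_1$ and a feedback delay $\tau_2$. Each layer holds a bump that hops between two positions at Arrhenius rates. We derive this hopping model from a neural field with rank-one weights, in a limit of weak noise, weak coupling and long delays. For $N=1$ it is the Tsimring–Pikovsky model with two delays. Taking $1\le\tau_1\le\tau_2-1$ in units of the hopping time, we find the stationary law exactly and show that it has a Kramers–Wannier duality. The memory lifetime, measured by the mixing time, changes abruptly when the couplings cross Onsager's line $\sinh J_1\sinh J_2=1$. For weaker coupling it is at most polynomial in $N\tau_2$. For stronger coupling it is $e^{\Theta(\lambda)}$ up to polynomial factors, where $\lambda$ is the length of the shortest vector in a planar lattice built from the delays. For fixed $N$, it is then polynomial if $\tau_1/\tau_2$ is rational and $e^{\Theta(\sqrt{\tau_2})}$ if $\tau_1/\tau_2$ is badly approximable. In the latter case, recall accuracy settles at the Onsager–Yang magnetization and stays there for a stretched exponential time.

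**Keywords:** neural field equations; stochastic delay equations; memory lifetime; Ising model

## 1. Introduction

Working memory involves several brain areas, and signals take time to travel between them. In neural field models the remembered cue is the position of a bump of activity, which noise gradually displaces. Kilpatrick [1] showed, by weak noise and small delay expansions, that delayed coupling between layers slows this displacement, since each layer is pulled toward older and less corrupted copies of the cue. The gain is algebraic in the delay and in the number of layers. He also asked whether delays postpone the rare events in which noise extinguishes a bump, which such expansions cannot describe.

When spatial heterogeneity pins bumps to a few positions [2], rare events are the only way to lose the memory. A layer with two positions is a noisy bistable element. Tsimring and Pikovsky [3] introduced a two-state model for such an element with one delay and computed its correlation function; see also [4]. Networks of these elements have been treated in mean field [5], and there are partial results for finite networks [6,7]. Delays have been found to lengthen residence times in other bistable systems [8,9]. Gibbs stationary laws are known for discrete time networks whose delays obey a special symmetry [10]. To our knowledge, neither the stationary law nor the lifetime of the two-state model has been determined for two general delays.

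A long delay can be viewed as a spatial coordinate [11], and several delays give several coordinates [12]. In this way, directed percolation transitions have been observed in delayed systems [13,14], and it was suggested in [14] that several delays could produce critical phenomena in higher dimensions. In our case the unfolded system is a nonreversible kinetic Ising model of Künsch [15,16]. However, the unfolding is only local. Distant lattice points represent the same moment in the network, and the lifetime is decided long after they begin to interact.

Here we solve the global problem for a ring of $N$ two-state layers with couplings $J_1,J_2>0$ and delays $1\le\tau_1\le\tau_2-1$. Set

$$k=\sinh J_1\sinh J_2,\qquad L=N\tau_2,\qquad \lambda=\min_{(p,q)\in\mathbb Z^2\setminus\{0\}}\big(|p|+|p(\tau_1+\tau_2)-qL|\big).\tag{1}$$

We prove that the mixing time $T$ satisfies

$$T\le L^C\quad\text{if }k<1,\qquad\qquad L^{-C}e^{c\lambda}\le T\le L^Ce^{C\lambda}\quad\text{if }k>1.$$

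Unless stated otherwise, $c$ and $C$ are positive constants depending only on $J_1,J_2$. The length $\lambda$ can be of order $\sqrt L$. Thus the benefit of delay can be far greater than algebraic, but it has an exact noise threshold and depends on the arithmetic of the delays. The stationary law is not ferromagnetic, so the usual correlation inequalities are unavailable. We reach the threshold instead by a duality between two delayed networks and a comparison of two independent copies.

Section 2 derives the hopping model from a neural field. In section 3 we calculate its stationary law and establish the duality. Section 4 treats weak coupling, and section 5 bounds the lifetime from both sides. In section 6 we calculate the accuracy of recall.

## 2. Layered networks with two delays and noise

### 2.1. Neural field with pinned bumps

Consider layers $j\in\mathbb Z/N\mathbb Z$, $N\ge1$, with activity $u_j(x,t)$ on $x\in[-\pi,\pi]$:

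$$du_j=\Big[-u_j+w*H(u_j(t))+M_1\,w*H(u_{j-1}(t-\hat\tau_1))+M_2\,w*H(u_{j+1}(t-\hat\tau_2))\Big]dt+\varepsilon\cos x\,dW_j .\tag{2}$$

Here $H$ is the Heaviside function, $w*f=\int w(x,y)f(y)\,dy$, and the $W_j$ are independent Brownian motions. For $N=3$ every layer projects to every other, as in [1]. We take $w(x,y)=\cos x\cos y$, which pins bumps at $0$ and $\pi$. Then $u_j=z_j(t)\cos x$ solves (2) if

$$dz_j=\big[-z_j+2\operatorname{sgn}z_j+2M_1\operatorname{sgn}z_{j-1}(t-\hat\tau_1)+2M_2\operatorname{sgn}z_{j+1}(t-\hat\tau_2)\big]dt+\varepsilon\,dW_j .$$

When $z_j$ reaches zero, the bump is extinguished and forms again at either position.

### 2.2. Hopping model

In the hopping model, each spin $s_j(t)=\pm1$ flips at rate

$$\gamma e^{-s_j(t)I_j(t)},\qquad I_j(t)=J_1s_{j-1}(t-\tau_1)+J_2s_{j+1}(t-\tau_2).\tag{3}$$

We take $\gamma=1$, except for the dual network of section 3.2. Throughout,

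$$1\le\tau_1\le\tau_2-1,\qquad \tau=\tau_2,\qquad a=\tau_1+\tau_2,\qquad S_i=\sinh J_i,\qquad K_i=\cosh J_i.\tag{4}$$

Let $s^\pm$ be the solutions with constant history $\pm1$. The *recall accuracy* is $m(t)=\mathbb E s^+_j(t)$.

**Proposition 1.** *Let $M_i=\varepsilon^2J_i/8$, $\kappa=e^{-4/\varepsilon^2}/(\varepsilon\sqrt\pi)$ and $\hat\tau_i=\tau_i/\kappa$, and let $z_j=2$ for $t\le0$. For each fixed $t$, $\mathbb E\operatorname{sgn}z_j(t/\kappa)\to m(t)$ as $\varepsilon\to0$.*

*Proof.* An *attempt* begins when $z_j$ hits $0$ and ends when $|z_j|$ next reaches $1$. Between attempts, under constant input, $|z_j|$ is an Ornstein–Uhlenbeck process with mean $b=2+\varepsilon^2s_jI_j/4$. Uniformly over starting points in $[1,3]$, its passage time to $0$ is asymptotically exponential with mean $\sqrt\pi(\varepsilon/b)e^{b^2/\varepsilon^2}$ [17]. After rescaling time by $\kappa$, the rate tends to $2e^{-s_jI_j}$.

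On an unscaled interval of bounded length, any input of size $O(\varepsilon^2)$ changes the law of $z_j$ by $O(\varepsilon)$ in total variation, by Girsanov's theorem. Without input the equation is symmetric, and Tanaka's formula shows that $|z_j|$ dominates an Ornstein–Uhlenbeck process with mean $2$. Hence an attempt lasts less than two time units with probability $1-o(1)$, and ends on each side with probability $\frac12+o(1)$. Likewise, $1\le|z_j|\le3$ throughout any prescribed bounded interval with probability $1-o(1)$. The upper bound here holds because the forcing is at most $2+o(1)$.

The input to a layer is constant except during delayed copies of its neighbors' attempts. These intervals are known at least $\hat\tau_1$ in advance, so the last estimate applies to them. Apply these facts and the Markov property on successive intervals of rescaled length $\tau_1$. The times and outcomes of the attempts converge in law to those of a process with bounded attempt rates $2e^{-s_jI_j}$ and fair outcomes. This process is (3). ∎

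From now on we work with (3). We construct it from independent Poisson *marks* of rate $\Gamma=2\gamma e^{J_1+J_2}$ in each layer, with labels uniform in $[0,\Gamma]$. A mark sets $s_j=+1$ if its label is below $\gamma e^{I_j}$, sets $s_j=-1$ if its label is above $\Gamma-\gamma e^{-I_j}$, and otherwise does nothing. This rule is monotone, so every solution lies between $s^-$ and $s^+$. Consequently $m(t)=\mathbb P(s_j^+(t)\ne s_j^-(t))$, and $m$ is nonincreasing.

The *window* at time $t$ is the history of all layers on $[t-\tau,t]$. It is a Markov process. Its stationary law $\pi$ is unique, because the marks can force the window to be identically $+1$. Let $d(t)$ be the supremum over initial windows of the total variation distance to $\pi$ at time $t$. The *lifetime* is

$$T=\inf\{t:d(t)\le1/4\}.$$

For $t\le\tau$ the oldest spins in the window are deterministic, so $T\ge\tau$. A disagreement between $s^+$ and $s^-$ survives for a unit time with probability at least $e^{-\Gamma}$. Integrating over the window therefore gives

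$$d(t)\le CL\,m(t-\tau).\tag{5}$$

## 3. Stationary statistics of the delayed network

### 3.1. Calculating the stationary law

We lay the $N$ delay lines end to end on the circle $\mathbb R/L\mathbb Z$ by setting

$$\eta_t(t'+j\tau)=s_j(t'),\qquad t-\tau<t'\le t.$$

The dynamics moves $N$ *heads*, located at $t+\tau\mathbb Z$, around the circle. The head at $x$ writes a new spin over the old one, and its inputs are that old spin and the spin at $x-a$.

At $t=0$, let $A=(\tau_1,\tau)+\tau\mathbb Z$ and $B=(0,\tau_1)+\tau\mathbb Z$. Put $g=\gamma S_1K_2$ on $A$ and $g=\gamma S_1S_2$ on $B$. Let $\mathcal D\eta$ be the measure on windows that sums over the initial spin of each layer and gives its ordered flip times the weight $\gamma^n dx_1\cdots dx_n$.

**Theorem 2.** *The stationary law is $\pi(d\eta)\propto e^{\mathcal H(\eta)}\mathcal D\eta$, where*

$$\mathcal H(\eta)=\int g(x)\eta(x)\eta(x-a)\,dx+\frac{J_1}2\int_A\eta(x-a)\,d\eta(x)+\frac12\sum_{x\in\tau\mathbb Z/L\mathbb Z}\eta(x+)\big[J_1\eta(x+a)+J_2\eta(x-)\big].\tag{6}$$

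The second integral is a sum over the flips in $A$. This is the term that is not ferromagnetic.

*Proof.* Let $\mathcal H_t$ be (6) for the window at time $t$, with $A$, $B$ and the heads shifted by $t$. At a head $x$, write

$$n=\eta_t(x-),\qquad o=\eta_t(x+),\qquad b=\eta_t(x-a),\qquad f=\eta_t(x+a).$$

The new spin $n$ flips at rate

$$r=\gamma e^{-n(J_1b+J_2o)}=\gamma\,(K_1K_2-S_1K_2\,nb-K_1S_2\,no+S_1S_2\,ob).$$

We can also extend a window backward in time, letting $o$ flip at rate $\bar r=\gamma e^{-o(J_1f+J_2n)}$. Then

$$\bar r-r=\gamma S_1K_2(nb-of)+\gamma S_1S_2(nf-ob).\tag{7}$$

As the head advances, the point $x$ passes from $B$ to $A$ and the point $x+a$ passes from $A$ to $B$. The first integral in (6) therefore changes at rate (7). The second term changes by $\frac{J_1}2(b\,dn-o\,df)$. The last changes by $\frac{J_1}2(f\,do+o\,df)+\frac{J_2}2(o\,dn+n\,do)$, since the factors almost surely have no common jumps. Summing over heads,

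$$d\mathcal H_t=\sum\Big[\tfrac12(J_1b+J_2o)\,dn-r\,dt\Big]-\sum\Big[-\tfrac12(J_1f+J_2n)\,do-\bar r\,dt\Big].$$

The two sums are the increments of the log likelihoods of the forward and backward processes, relative to the weight $\gamma\,dx$ per flip. Thus, for trajectories on $[-\tau,t]$,

$$e^{\mathcal H_0}\times(\text{forward likelihood})=e^{\mathcal H_t}\times(\text{backward likelihood}).$$

Integrating out the trajectory before time $t-\tau$ leaves $e^{\mathcal H_t}$ on the right, which proves stationarity. The total mass is finite because each flip contributes a bounded factor. ∎

### 3.2. Duality between strong and weak coupling

Let $F$ be the set of jumps of $\eta$ on the circle, including any at the heads, and let $\zeta(x)=\eta(x)\eta(x-a)$. Up to a constant, $e^{\mathcal H}$ equals

$$\mathsf w(F,\zeta)=\exp\Big(\int g\zeta\,dx-J_1\sum_{x\in F\cap A}\zeta(x-)+\frac{J_1}2\sum_{x\in\tau_1+\tau\mathbb Z}\zeta(x+)-J_2|F\cap\tau\mathbb Z|\Big).\tag{8}$$

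More generally, let $U$ be empty or a pair of points in $A\cup B$. A *wall configuration with sources $U$* is a finite set $F$ together with a function $\zeta=\pm1$ that jumps exactly at the points of $F$, $F+a$ and $U$. Let $\mathcal Z(U)$ be the total weight (8) of these configurations. Here we integrate over $F\setminus\tau\mathbb Z$ as in $\mathcal D\eta$, and sum over $F\cap\tau\mathbb Z$ and the two choices of $\zeta$. Let $\mathcal Z_0$ be the part of $\mathcal Z(\emptyset)$ that comes from spin configurations $\eta$.

The *dual network* has the same $N$ and the same delays, with

$$\gamma^*=k,\qquad \sinh J_1^*=1/S_2,\qquad \sinh J_2^*=1/S_1 .$$

Thus $k^*=1/k$. The next lemma is a version of Kramers–Wannier duality [18].

**Lemma 3.** *We have $\mathcal Z(\{u,v\})/\mathcal Z(\emptyset)=\mathbb E_{\pi^*}[\eta(\tau_1-u)\eta(\tau_1-v)]$ and $\mathcal Z_0\ge\mathcal Z(\emptyset)/4$.*

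*Proof.* The definitions give

$$\gamma^*K_1^*=S_1K_2,\quad \gamma^*S_1^*=S_1,\quad \gamma^*S_1^*S_2^*=1,\quad \gamma^*S_1^*K_2^*=K_1,\quad \tanh\tfrac{J_1^*}2=e^{-J_2},\quad\tanh\tfrac{J_2^*}2=e^{-J_1}.$$

Expand the dual weight $e^{\mathcal H^*}\mathcal D^*\eta$ in the terms that couple a point $x$ to $x-a$. We call these terms *rungs at $x$*.

- In $B$, flips have weight $g\,dx$, and expanding the first integral gives rungs $\eta(x)\eta(x-a)\,dx$.
- In $A$, flips have weight $[g-S_1\eta(x-)\eta(x-a)]\,dx$. We count the second part as a rung, together with the rung $K_1\eta(x)\eta(x-a)\,dx$ from the first integral.
- At $x\in\tau_1+\tau\mathbb Z$ there is a factor proportional to $1+e^{-J_2}\eta(x)\eta((x-a)+)$, whose second part is a rung.

The expansion converges absolutely. For a fixed set $E$ of rungs, the integral over $\eta$ is the trace of a product of $2\times2$ matrices, ordered by increasing $x$. Let $\mathsf X$ flip the spin and let $\mathsf Z$ multiply by it. Free propagation contributes $e^{g\mathsf Xdx}$. Each inserted spin and each end of a rung contributes $\mathsf Z$, except that the end $x$ of a rung at $x\in A$ contributes $\mathsf Z(K_1-S_1\mathsf X)=\mathsf Ze^{-J_1\mathsf X}$. Each head contributes a constant times $e^{J_1\mathsf X/2}$, placed before any rung end there.

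Now evaluate the trace in the eigenbasis of $\mathsf X$. The eigenvalue $\chi(x)=\pm1$ jumps at $E$, at $E-a$ and at the inserted spins. Its weight is

$$\exp\Big(\int g\chi\,dx-J_1\sum_{x\in E\cap A}\chi(x+)+\frac{J_1}2\sum_{x\in\tau\mathbb Z}\chi(x-)-J_2|E\cap(\tau_1+\tau\mathbb Z)|\Big).$$

The reflection $x\mapsto\tau_1-x$ preserves $A$ and $B$ and turns this into (8). This proves the first claim.

For the second, fix a generic point $x_0$ and an arc $D$ from $x_0-a$ to $x_0$. The indicator that $(F,\zeta)$ comes from spins is

$$\tfrac14\big(1+(-1)^{|F|}\big)\big(1+\zeta(x_0)(-1)^{|F\cap D|}\big).$$

The constant term contributes $\mathcal Z(\emptyset)/4$. Each other term attaches a sign $\epsilon(x)$ to the rung at $x$, and possibly inserts one $\mathsf X$. Undo the expansion. The signs replace $\eta(x-a)$ by $\epsilon(x)\eta(x-a)$ in the exponent, and the inserted $\mathsf X$ forces one flip. The resulting spin weights are positive, so these three terms are nonnegative. ∎

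## 4. Loss of memory at weak coupling

The results of this section hold for any fixed $\gamma>0$, so they also apply to the dual network.

### 4.1. Unfolding the delays

Fix a layer $j$ and a time $t$. For $n\in\mathbb Z^2$ and $y\in\mathbb R$, put

$$\sigma_n(y)=s_{j+n_1-n_2}(t+y+n_1\tau_1+n_2\tau_2).\tag{9}$$

The inputs of site $n$ are its *parents* $n-e_1$ and $n-e_2$, at the same value of $y$. The point $(n,y)$ has circle coordinate $t+j\tau+y+n_1a$. By (1), the map (9) is therefore injective on any set whose points differ by $|\Delta n_1|+|\Delta y|<\lambda$. On such a set the marks are independent, exactly as in the *lattice dynamics* on $\mathbb Z^2$ with flip rates

$$r_n=\gamma\exp\big(-\sigma_n[J_1\sigma_{n-e_1}+J_2\sigma_{n-e_2}]\big).$$

Let $\mu$ be the Ising measure on a square periodic lattice, with couplings $J_1/2$ and $J_2/2$. Write $\sigma^n$ for $\sigma$ with site $n$ flipped. Then $\mu(\sigma^n)r_n(\sigma^n)/\mu(\sigma)$ is $r_n(\sigma)$ with each $e_i$ replaced by $-e_i$. Expanding as in (7), the two rates have the same sum over $n$. Hence $\mu$ is stationary, as Künsch observed [15], and so is any infinite volume limit of it.

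We use three known results.

- **(I1)** The translation invariant Gibbs measures of this Ising model on $\mathbb Z^2$ are the mixtures of $\mu_+$ and $\mu_-$ [19]. Their magnetizations are $\pm m_*$, where $m_*=(1-k^{-2})^{1/8}$ for $k>1$ and $m_*=0$ for $k\le1$ [20].
- **(I2)** For $k<1$, we have $\operatorname{Ent}_\mu f^2\le C\sum_n\mathbb E_\mu(f(\sigma^n)-f(\sigma))^2$, uniformly in the size of the periodic lattice. This is the logarithmic Sobolev inequality of [21]. It requires only bounded susceptibility, which holds for $k<1$ by [20,22].
- **(I3)** Suppose a translation invariant spin system with positive finite range rates has a translation invariant stationary Gibbs measure for a finite range interaction. Then all its translation invariant stationary measures are Gibbs for that interaction [15].

Let $Q_r=\{-r,\dots,0\}^2\times[-r,0]$. We say the marks in $Q_r$ *decide* the origin if $\sigma_0(y)$, $-1\le y\le0$, is the same for all initial values at $y=-r$ and all trajectories of the outside sites.

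**Lemma 4.** *If $k<1$, the marks in $Q_r$ decide the origin with probability at least $1-Ce^{-cr}$.*

*Proof.* To reach the origin from outside during $[-\theta r,0]$, information must follow a directed path of $r$ sites with marks in increasing order. Such a path exists with probability at most $2^r(\Gamma\theta r)^r/r!$, which is at most $e^{-r}$ for a small fixed $\theta$. If there is none, every solution lies at the origin between the two solutions on the periodic lattice of side $2r$ that start from $\pm1$ at time $-\theta r$.

These two solutions initially have relative entropy $O(r^2)$ with respect to $\mu$. The rates are bounded below, so (I2) makes the entropy decay exponentially; reversibility is not needed [23]. By Pinsker's inequality and monotonicity, the two solutions disagree at a given site and time $y\in[-1,0]$ with probability at most $Cre^{-cr}$. A disagreement at the origin during $[-1,0]$ is either present at $y=-1$ or created by a mark at which a parent disagrees. The same bound therefore holds for the whole interval. ∎

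Let $\mathbb T$ be the plane modulo the lattice generated by $(L,0)$ and $(a,1)$, with the $\ell^1$ distance. Its area is $L$ and its shortest lattice vector has length $\lambda$, so $\lambda\le\sqrt{2L}$ by Minkowski's theorem. We identify the circle with the line at height $0$.

Boxes $Q_r$ placed at two circle points $u,v$ are injectively embedded and disjoint when $2r<\min(\operatorname{dist}(u,v),\lambda)$. By Lemma 4, $\eta(u)$ and $\eta(v)$ then agree with independent variables outside an event of probability $Ce^{-cr}$. Both have mean zero, so for $k<1$,

$$|\mathbb E_\pi\,\eta(u)\eta(v)|\le Ce^{-c\min(\operatorname{dist}(u,v),\,\lambda)}.\tag{10}$$

### 4.2. Decay of recall

**Theorem 5.** *If $k<1$, there is $\lambda_0(J_1,J_2)$ such that $m(t)\le Ce^{-ct/\tau}$ and $T\le C\tau\log L$ whenever $\lambda\ge\lambda_0$.*

*Proof.* Form a graph whose vertices are the unit time intervals of the layers. Join two intervals if they are consecutive or if one supplies input to the other. A ball of radius $D$ has $O(D^3)$ vertices. Fix a large $r$ and let $\lambda_0=2r+1$. Call a vertex *undecided* if the box $Q_r$ placed there fails to decide it. Vertices more than $D=Cr$ apart have disjoint boxes.

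A disagreement between $s^+$ and $s^-$ at time $t$ can be traced back along the graph to time $0$. Every vertex on this path later than time $4r\tau$ is undecided. Take a shortest chain of undecided vertices, with steps of length at most $D$, from the starting vertex to a time below $6r\tau$. It has at least $\ell=\lfloor t/(2D\tau)\rfloor-C$ members. By minimality, alternate members are pairwise more than $D$ apart. Hence

$$m(t)\le(CD^3)^{\ell}(Ce^{-cr})^{\ell/2}\le e^{-\ell}$$

for $\ell\ge1$, if $r$ is large enough. The bound on $T$ follows from (5). ∎

## 5. Memory lifetime at strong coupling

**Theorem 6.** *Let $N\ge1$ and assume (4). For all $J_1,J_2>0$, we have $T\le L^Ce^{C\lambda}$. If $k>1$, then also $T\ge L^{-C}e^{c\lambda}$.*

The upper bound covers the case $\lambda<\lambda_0$ left out of Theorem 5. Thus $T\le L^C$ whenever $k<1$.

### 5.1. Contours of two independent copies

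Let $k>1$, and let $s,s'$ be independent stationary copies of the network. Extend the product of their windows to $\mathbb T$ by

$$\psi_t(x,y)=(\eta_t\eta_t')\big(x-\lfloor y+\tfrac12\rfloor a\big).$$

The discontinuities of $\psi_t$ are of two kinds. There are horizontal pieces at height $\frac12$ where $\zeta\ne\zeta'$. There are also vertical unit segments at the points $x$ of the symmetric difference of $F$ and $F'$, joining $(x,\frac12)$ to $(x+a,\frac12)$. Almost surely these form disjoint simple closed curves, which we call *contours*.

**Lemma 7.** *For $z\in\mathbb T$ and $r\le\lambda/10$, the probability that some contour comes within distance $1$ of $z$ and also reaches distance $r$ from $z$ is at most $Ce^{-cr}$.*

*Proof.* We use an exchange in the spirit of the switching lemma [24]. Take $t=0$ and fix $u,v\in A\cup B$. Suppose $(u,\frac12)$ and $(v,\frac12)$ lie on the same contour, and follow it to the right from $u$ until it reaches $v$. Along this arc, exchange $\zeta$ with $\zeta'$, and move each vertical segment from one of $F,F'$ to the other. The result is a pair of wall configurations, each with sources $\{u,v\}$. The contours are unchanged, so the operation is injective.

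The operation preserves $\zeta+\zeta'$ and the union of $F$ and $F'$, counted with multiplicity. These data determine $\mathsf w(F,\zeta)\mathsf w(F',\zeta')$. Only the second term of (8) needs checking. At a point of $(F\cup F')\cap A$ exactly one of $\zeta,\zeta'$ jumps, and its left limit is $-\frac12$ times the jump of $\zeta+\zeta'$. The reference measure is also preserved, since given the union it is counting measure on the ways of splitting it. Lemma 3 and (10), applied to the dual network, give

$$\mathbb P(u,v\text{ lie on the same contour})\le\frac{\mathcal Z(\{u,v\})^2}{\mathcal Z_0^2}\le Ce^{-c\min(\operatorname{dist}(u,v),\,\lambda)}.\tag{11}$$

We may assume $r$ is large. The line at height $\frac12$ has length $O(r^2)$ within distance $r+1$ of $z$. For $\delta<1$, a horizontal piece there is shorter than $\delta$ with probability at most $Cr^2\delta$. Indeed, flips occur among the Poisson marks, the two ends of one vertical segment are at least $\lambda-1$ apart along the circle, and the ends of different segments at heads are at least $1$ apart by (4).

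If there is no short piece, a contour as in the statement contains a set of pairs $(u,v)$ of measure at least $\delta^2$, lying within distance $r+1$ of $z$ and satisfying $\operatorname{dist}(u,v)\ge r-6$. Integrating (11), the probability in question is at most $Cr^2\delta+C\delta^{-2}r^4e^{-cr}$. Take $\delta=e^{-cr/3}$. ∎

### 5.2. Lower bound on the lifetime

Let $r_0=\lambda/100$. By Lemma 7, all contours at time $t$ have diameter below $r_0$, except with probability $CLe^{-c\lambda}$. On this event each contour lies in an embedded ball and has an interior there. The quantity

$$\Phi_t=\psi_t(z)\,(-1)^{\#\{\text{contours surrounding }z\}}\tag{12}$$

does not change when $z$ crosses a contour, so it is independent of $z$. Set $\Phi_t=0$ off this event. Note that $\Phi_t$ changes sign when all spins of either copy are reversed.

**Lemma 8.** $\mathbb P(\Phi_0=\Phi_t\ne0)\ge1-C(1+t)L^2e^{-c\lambda}$.

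*Proof.* We may assume $\lambda$ is large. Divide $[0,t]$ into steps of length at most $\delta<\frac14$. A head starting a step at $x$ is *busy* if a flip of either copy, present before or after the step, lies within $2\delta$ of $x$, $x-a$ or $x+a$. One flip makes at most three heads busy. The probability that two different flips make heads busy in a given step is at most $C(N\delta)^2$.

A head that is not busy neither writes nor erases a flip. Its vertical segment, if there is one, slides along without its ends meeting those of any other segment.

Suppose at most three heads are busy, and $\Phi\ne0$ at both ends of the step. The torus contains four disjoint balls of radius $4r_0$. Hence some ball of radius $3r_0$ contains no busy head, and we can choose its center $z$ off the contours and off the region swept by the heads. Inside this ball the contours deform continuously, without touching one another or $z$. Both factors in (12) are unchanged, so $\Phi$ is unchanged.

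The total probability of failure is at most $C(1+t/\delta)(Le^{-c\lambda}+N^2\delta^2)$. Take $\delta=e^{-c\lambda/2}$. ∎

Condition on the window of $s$ at time $0$ and on all of $s'$. Then $\Phi_t$ is an odd function of the window of $s$ at time $t$, and has mean zero under $\pi$. Therefore

$$2d(t)\ge\mathbb E[\Phi_0\Phi_t]\ge1-C(1+t)L^2e^{-c\lambda}.$$

Since $T\ge2$ and $L\ge2$, this proves the lower bound in Theorem 6.

### 5.3. Upper bound on the lifetime

We adapt the method of canonical paths and cut-width [25,26]. The couplings are now arbitrary.

**Coordinates.** Cut the interval $[0,\tau+h]$ of each layer into cells of length $h=\tau/\lceil\tau\rceil$. We encode the stationary window at time $\tau+h$ by a vector $\xi=(\xi_b)$ indexed by cells. The coordinate $\xi_b$ records the spin at the right end of $b$. Unless $b$ is the first cell of its layer, it also records an even and an odd subset of $b$. One of these is the actual set of flips, and the other is an independent Poisson sample conditioned on the opposite parity. The endpoint spins tell which is which.

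Let $n_b$ be the total size of the two sets, and let $x_b$ be the circle position of the right end of $b$. Let $\nu=\bigotimes\nu_b$ be the product measure with uniform spins and conditioned Poisson sets. We need two properties.

**(A)** The law of $\xi$ has a density $\rho\propto\exp\sum_bV_b$ with respect to $\nu$, where $|V_b|\le C(1+n_b)$ and $V_b$ depends only on cells within distance $3$ of $x_b$ or $x_b-a$ along the circle. This is Theorem 2, together with a bounded parity factor for each cell.

**(B)** Given the window $\eta_0$, the vector $\xi$ has a density $p(\eta_0,\xi)$. If $\xi$ and $\xi'$ differ in one cell and both have $\max_b n_b\le M$, where $M\ge1$, then $p(\eta_0,\xi)\le e^{CM}p(\eta_0,\xi')$.

To see (B), note that the change affects the trajectory in at most two cells, and hence the rates in boundedly many cells. Each of these has at most $M$ flips, and the rates are bounded above and below. If the changed cell is a first cell, its flips must be integrated out. Because $\tau_1\ge h$, its inputs are determined by $\eta_0$, and each parity has conditional probability at least $c$. Its path changes the rest of the likelihood by a factor at most $e^{CM}$.

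**Ordering the cells.** Let $(p,q)$ attain the minimum in (1). We may assume $p\neq0$, since otherwise $\lambda\ge L$ and any order will do. The map $\phi(x)=px/L \bmod 1$ changes by at most $\lambda/L$ when $x$ is shifted by $1$ or by $a$. List the cells as $b_1,\dots,b_n$, with $n\le CL$, in increasing order of $\phi(x_b)\in[0,1)$.

Let $\partial_i$ consist of those $b$ for which $V_b$ involves cells both inside and outside $\{b_1,\dots,b_i\}$. On these cells $\phi$ is within $C\lambda/L$ of $0$ or of $\phi(x_{b_i})$. Since $\phi$ preserves normalized length, $|\partial_i|\le C\lambda$.

Let $M=C_0(\lambda+\log L)$, and let $G$ be the event that $\max_b n_b\le M$ and $\sum_{b\in\partial_i}n_b\le M$ for every $i$. The $n_b$ are dominated by independent variables with bounded exponential moments. For large $C_0$, therefore,

$$\mathbb P(G\mid\eta_0)\ge\tfrac12\qquad\text{for every }\eta_0.\tag{13}$$

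**Variance estimate.** Let $f$ be a function of the window, and let $P$ be the transition operator over time $\tau+h$. Put

$$\mathcal E=\mathbb E\big(f(\xi)-Pf(\eta_0)\big)^2=\operatorname{Var}_\pi f-\operatorname{Var}_\pi Pf.$$

For $\xi,\xi'\in G$, let $U_i$ agree with $\xi'$ on the first $i$ cells and with $\xi$ elsewhere, and let $W_i$ be the complementary vector. The map $(\xi,\xi')\mapsto(U_i,W_i)$ preserves $\nu\otimes\nu$, and (A) gives $\rho(\xi)\rho(\xi')\le e^{CM}\rho(U_i)\rho(W_i)$.

The vector $U_{i-1}$ is $U_i$ with its coordinate $b=b_i$ replaced by that of $W_i$. By (B), on the event $\max n_{b'}\le M$ this coordinate has density at most $e^{CM}$ with respect to $\nu_b$. Write $U^z$ for $U$ with coordinate $b$ set to $z$. Then

$$\iint_{G\times G}\big(f(U_i)-f(U_{i-1})\big)^2\rho(\xi)\rho(\xi')\,d\nu\,d\nu\le e^{CM}\!\int\big(f(U)-f(U^z)\big)^2p(\eta_0,U)\,\pi(d\eta_0)\,\nu(dU)\,\nu_b(dz),$$

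where the last integral is restricted to $U$ and $U^z$ with all $n_{b'}\le M$. Add and subtract $Pf(\eta_0)$ inside the square, and use (B) for the term containing $U^z$. The right side is then at most $e^{CM}\mathcal E$.

Let $\bar f$ be the conditional mean of $f$ on $G$. Telescoping over $i$ and using the Cauchy–Schwarz inequality gives $\mathbb E[(f-\bar f)^2\mathbf 1_G]\le n^2e^{CM}\mathcal E$. By (13),

$$\tfrac12\operatorname{Var}_\pi Pf\le\mathbb E\big[(Pf(\eta_0)-\bar f)^2\mathbf 1_G\big]\le2\mathcal E+2n^2e^{CM}\mathcal E .$$

Thus $\operatorname{Var}_\pi Pf\le(1-1/R)\operatorname{Var}_\pi f$ with $R=L^Ce^{C\lambda}$.

The window identically equal to $+1$ is an atom of $\pi$ with mass at least $e^{-CL}$, by the construction from marks. Taking $f$ to be the current spin of one layer, we obtain $m(\ell(\tau+h))\le e^{CL-\ell/(2R)}$ for all integers $\ell\ge0$. Together with (5), this completes the proof of Theorem 6. ∎

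### 5.4. Dependence on the ratio of the delays

Write $\|x\|$ for the distance from $x$ to the integers. A number $\alpha$ is *badly approximable* if $\inf_{p\ge1}p\|p\alpha\|>0$, as is true of every quadratic irrational. The *irrationality exponent* $\omega(\alpha)$ is the supremum of those $\omega$ for which $\|p\alpha\|\le p^{1-\omega}$ infinitely often. It equals $2$ for almost every $\alpha$.

**Corollary 9.** *Fix $N$, couplings with $k>1$, and $\alpha\in(0,1)$. Let $\tau_1=\alpha\tau$ and $\tau\to\infty$, and allow constants to depend on $N$ and $\alpha$.*

1. *If $\alpha$ is rational, then $T\le\tau^C$.*
2. *If $\alpha$ is badly approximable, then $e^{c\sqrt\tau}\le T\le e^{C\sqrt\tau}$.*
3. *For every irrational $\alpha$,*
$$\liminf_{\tau\to\infty}\frac{\log\log T}{\log\tau}=\frac1{\omega(\alpha)},\qquad\limsup_{\tau\to\infty}\frac{\log\log T}{\log\tau}=\frac12.$$

*Proof.* Theorem 6 and $T\ge\tau$ show that $\log T$ is comparable to $\lambda+\log\tau$. We have $\lambda=\min(|p|+L|p\beta-q|)$ with $\beta=(1+\alpha)/N$, and $\beta$ shares the stated arithmetic properties of $\alpha$. For rational $\beta$, the length $\lambda$ is bounded.

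If $\|p\beta\|\ge cp^{1-\omega}$ for all $p\ge1$, then $\lambda\ge cL^{1/\omega}$. If $\|p\beta\|\le p^{1-\omega}$, then $\lambda\le2L^{1/\omega}$ at $L=p^\omega$. Finally, let $p_n$ be the denominator of a convergent of $\beta$. Then $\|p\beta\|\ge1/(2p_n)$ for $0<p<p_n$, so $\lambda\ge\sqrt L/2$ at $L=p_n^2$. Combining these estimates with $\lambda\le\sqrt{2L}$ gives all three claims. ∎

## 6. Calculating recall accuracy

We now show that the memory can be read from a single layer at a single time.

**Theorem 10.** *Fix $J_1,J_2>0$. There is $c>0$ with the following property. Along any sequence of networks satisfying (4) and of times $t$, with $\tau_1/\tau_2$ bounded below by a positive constant, $\lambda/\log L\to\infty$, $t/\tau\to\infty$ and $t\le e^{c\lambda}$,*

$$m(t)\longrightarrow m_*=\begin{cases}(1-k^{-2})^{1/8},&k>1,\\[2pt]0,&k\le1.\end{cases}$$

*Proof.* Let $\sigma^+$ be the decreasing limit of the lattice solutions with data $+1$ outside growing boxes. It is stationary and translation invariant. A fixed box contains finitely many marks, so the limit is attained there at a finite stage. Hence the restrictions of $\sigma^+$ to two distant translates of a box are nearly independent in total variation. The law of $\sigma^+(0)$ is therefore ergodic, and it has nonnegative magnetization. By (I1) and (I3), it is $\mu_+$.

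Place $Q_r$ at $(j,t)$ and compare $s^+$ with the solution that has data $+1$ outside it. Letting $r\to\infty$ gives $\limsup m(t)\le m_*$. This settles the case $k\le1$, so let $k>1$.

We next identify the local limit of the stationary network, unfolded by (9) at layer $0$ and time $0$. Fix $Q=\{-\ell,\dots,\ell\}^2$ and let

$$Q'=\{n:\ n_1,n_2\le\ell,\ \ n_1\tau_1+n_2\tau_2\ge-2\ell\tau\}.$$

This set stays bounded along the sequence. A mark with label below $e^{-J_1-J_2}$ sets its spin to $+1$ whatever the inputs. With probability close to one when $D$ is large, every site of $Q'$ receives such a mark during $[-D,0]$, with parents preceding their children. On this event, $\sigma(0)$ on $Q$ is determined by the marks in $Q'\times[-D,0]$ and the history of the network before time $-2\ell\tau$. For large $\lambda$, these data are independent of the marks in $Q\times(0,\ell]$.

Take a subsequence along which the law of $\sigma(0)$ converges. By this independence and the path estimate in Lemma 4, $\sigma$ converges in total variation on fixed boxes with $y\ge0$ to the lattice dynamics started from the limiting law. That law is translation invariant, stationary and symmetric under spin reversal. By (I1) and (I3), it is $\frac12(\mu_++\mu_-)$. Thus on every fixed box the unfolded network converges to an equal mixture of $\sigma^+$ and $-\sigma^+$.

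Now take the two copies of section 5.1 and set $Y=s_0(0)s'_0(0)\Phi_0$. When $\Phi_0\ne0$, this is the parity factor in (12) at a point just behind the head of layer $0$. Let $Y_r$ be the same factor, counting only contours of diameter at most $r$. Summing Lemma 7 over locations and dyadic scales gives

$$\mathbb P(Y\ne Y_r)\le Ce^{-cr}+o(1).$$

The variable $Y_r$ depends on the two unfolded copies in a box of size $O(r)$, and is unchanged by reversing either copy.

Let $Y'$ and $Y_r'$ be the translates of $Y$ and $Y_r$ to the site $n=(0,D)$. By Lemma 8, $\Phi_{D\tau}=\Phi_0\neq0$ with probability $1-o(1)$. Hence

$$\mathbb E[YY']=\big(\mathbb E[\sigma_0(0)\sigma_{(0,D)}(0)]\big)^2+o(1).$$

Pass to the limit along the sequence, and then let $D\to\infty$. The right side tends to $m_*^4$, while $Y_r$ and $Y_r'$ become independent. Letting $r\to\infty$ gives $|\mathbb EY|\to m_*^2$.

Finally, condition on both windows at time $0$. By monotonicity, each copy's spin at time $t$ has conditional mean at most $m(t)$ in absolute value. Lemma 8 and stationarity then give, for small $c$,

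$$m(t)^2\ge\big|\mathbb E[s_0(t)s_0'(t)\Phi_0]\big|=|\mathbb EY|+o(1)\longrightarrow m_*^2 .\qquad∎$$

## 7. Discussion

We have shown that two delays let a fixed number of noisy layers, even a single one, store a bit as a two-dimensional magnet does. The delay lines form a torus of area $N\tau_2$, and the logarithm of the lifetime scales with the shortest loop around that torus. Increasing the delays or the number of layers increases the area. This yields a large gain only if the delays avoid low order resonances, which make the torus thin. For instance, $\lambda\le N(1+\tau_2-\tau_1)$, so delays that differ by a bounded amount give only a polynomial lifetime at fixed $N$.

By Proposition 1, our statements about $m(t)$ hold for the neural field (2) when the limit $\varepsilon\to0$ is taken first. For equal couplings $M_1=M_2=M$, the critical noise level is

$$\varepsilon_c^2=\frac{8M}{\log(1+\sqrt2)}.$$

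We have not proved estimates uniform in $\varepsilon$. The effect also requires delays that are long compared with the hopping time of an isolated layer, so it concerns networks built from individually unreliable parts.

Several questions remain. We have not determined the lifetime on the critical line $k=1$, or the constant in the exponent for $k>1$. The identity (7) uses two symmetric positions and two inputs per layer, so biased cues and denser architectures will need other methods. It would be especially interesting to know whether additional incommensurate delays can protect a continuum of bump positions at fixed noise.
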